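# THE EFFECTIVE NUMBER OF GROUPS IN GAUSSIAN MIXTURE REGRESSION: POLYNOMIAL AND STATISTICAL QUERY LOWER BOUNDS UNDER A GAUSSIAN DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a linear regression with $p$ standard normal covariates, whose errors follow a Gaussian location–scale mixture with $K_1$ distinct means. The oracle theory for concave fusion requires more than $K_1^2(p+K_1)$ observations. We attach to each mixture an effective number of groups $\kappa$, defined through its smoothed Fisher information. If the means are separated by a multiple of $\sqrt{\log n}$ and the parameters are polynomially bounded, a polynomial-time algorithm that does not know the mixture recovers the mean groups from $\kappa(p+K_1)$ observations, up to logarithms. Conversely, for every mixture, estimators of degree $D$ in each subject's covariates cannot asymptotically improve on the zero estimator, under a suitable prior, when $nD^3=o(\kappa p)$. Statistical query algorithms fail at the same threshold, up to logarithms, when $p\ge(\log n)^2$. The bounds match when $K_1=O(p)$. With equal weights and precisions independent of the means, $\kappa$ is of order $K_1$, up to a logarithm, for equally spaced means. It is of order $K_1^{3/4}$ for randomly displaced means, and $K_1^{1/2}$ for independent uniform means. The lower bounds cover these two classes of procedures, not all polynomial-time algorithms.

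**Key words and phrases:** Fisher information, low-degree polynomial, oracle estimator, statistical query, subgroup analysis.

## 1. Introduction

Mixture errors are a standard way to represent latent subgroups in a regression. When there are many groups and many covariates, the problem is circular. The groups are visible only after the coefficients have been estimated accurately, and accurate estimation relies on the groups.

Ma and Huang (2017) approach this problem by concave pairwise fusion of subject-specific intercepts. Fan and Yin (2024) extend the method to errors with $K_1$ distinct means and $K_2$ distinct precisions. For balanced groups and bounded covariates, they show that the oracle estimator is consistent and is a local minimizer of their objective, provided that

$$\max(K_1,K_2)^2K_2^2\,(p+K_1)\log n=o(n). \tag{1.1}$$

The existence of such a minimizer does not mean that it can be found (Stokell, Shah and Tibshirani (2021)). We ask how far the factor multiplying $p+K_1$ in (1.1) can be reduced if the estimator must actually be computed.

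Several lines of work bear on this question. Bean et al. (2013) describe the best convex M-estimator under log-concave errors through the Fisher information of the errors after Gaussian smoothing. The same quantity governs message passing and other first-order methods (Barbier et al. (2019); Celentano, Montanari and Wu (2020)), and finite-sample location estimation (Gupta et al. (2022)). Our definition of $\kappa$ is suggested by these results. Those for regression keep the error law and $n/p$ fixed, so they do not cover a diverging number of groups.

Lower bounds for wider classes of algorithms are known for particular error laws. Diakonikolas et al. (2025) prove a statistical query bound, growing as $\sqrt p$, for discrete Gaussian errors. Compton and Schramm (2026) prove one for a mixture of a point mass and a normal law. They also give an efficient adaptive estimator for symmetric log-concave errors, whereas their estimator for mixtures is not efficient. Damian et al. (2024) determine the exponent of $p$ for a fixed single-index model.

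Our results apply to each mixture individually, with no restriction on its shape. We give an adaptive algorithm and two lower bounds, which meet at $n\approx\kappa p$ when $K_1=O(p)$. The first lower bound restricts only the degree in each subject's covariates, so the total degree may be as large as $nD$. We then evaluate $\kappa$. Among balanced mixtures, equally spaced and equally likely means, as in the second simulation of Fan and Yin (2024), are the hardest case up to a logarithm. For randomly placed means, the threshold is only $p\sqrt{K_1}$.

Section 2 defines the model and $\kappa$, and Section 3 describes the algorithm. Section 4 states the upper and lower bounds, Section 5 evaluates $\kappa$, and Section 6 discusses limitations. The theorems are proved in the Supplementary Material, which follows Section 6.

## 2. Gaussian Mixtures and the Effective Number of Groups

Let $\phi_r$ be the $N(0,r^2)$ density, with $\phi=\phi_1$. Let $Z$ denote a standard normal variable independent of everything else. The Fisher information of a density $g$ is $I(g)=\int g'^2/g$, and convolution does not increase it. The letters $c$ and $C$ denote positive constants that may change between occurrences.

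We observe independent pairs from

$$y_i=x_i^\top\beta^0+\epsilon_i,\qquad x_i\sim N(0,I_p),\qquad i=1,\dots,n,$$

where $\epsilon_i$ is independent of $x_i$. Given $(\theta_{i1},\theta_{i2})$, the error is normal with mean $\theta_{i1}$ and precision $\theta_{i2}$. This pair equals $(\mu_k,\tau_{k'})$ with probability $\pi_{kk'}$, for $k\le K_1$ and $k'\le K_2$. Write $w_k=\sum_{k'}\pi_{kk'}$. We assume that an upper bound on the component variances is known, and choose units so that $\tau_{k'}\ge1$. All parameters may depend on $n$.

Let $f$ be the error density and $f_r=f*\phi_r$. Define

$$J(r)=r^2I(f_r),\qquad \kappa=\sup_{r\ge1}\frac1{J(r)}.$$

If an estimate of $\beta^0$ has error $r$, its residuals on new data have density $f_r$. Thus $\kappa$ is determined by the least informative scale that an iterative method must pass through.

Because $E(Z\mid\epsilon+rZ=u)=-rf_r'(u)/f_r(u)$, we have $J(r)\le1$. The Cauchy–Schwarz inequality also gives, for any $\psi$,

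$$J(r)\ge\frac{\{EZ\psi(\epsilon+rZ)\}^2}{E\psi(\epsilon+rZ)^2}. \tag{2.1}$$

A centered linear $\psi$ yields $J(r)\ge r^2/\{r^2+\operatorname{var}(\epsilon)\}$. We can therefore fix a scale $r_*$ with

$$1\le r_*\le1+\operatorname{sd}(\epsilon),\qquad J(r_*)\le4/\kappa. \tag{2.2}$$

Finally, let $N(r)\le K_1$ be the least number of intervals of length $r$ that cover the means, and put

$$n_*=\sup_{r\ge1}\frac{p+N(r)}{J(r)},\qquad\text{so that}\qquad\kappa p\le n_*\le\kappa(p+K_1).$$

## 3. The Multiscale Algorithm

The algorithm repeats a one-step adaptive update of the kind introduced by Stone (1975) and Bickel (1982), halving the bandwidth each time. Its input is a bound $B\ge\max(2,\|\beta^0\|_2)$.

Put $T=\lceil\log_2B\rceil$. Split the sample into halves, and each half into $2T$ batches of size $m=\lfloor n/(4T)\rfloor$. On each half, start from $\beta^{(0)}=0$. At step $j=0,\dots,T-1$, set $h=2^{T-j}$ and $e_i=(y_i-x_i^\top\beta^{(j)})/h$. From a new batch, compute

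$$\hat g(u)=\frac1m\sum_i\phi(u-e_i),\qquad\hat\psi=-\frac{\hat g'}{\hat g+1/m}.$$

From another new batch, with independent standard normal $Z_i$, compute

$$\beta^{(j+1)}=\beta^{(j)}+h\,\frac{\sum_ix_i\hat\psi(e_i+Z_i)}{\sum_i\hat\psi(e_i+Z_i)^2}. \tag{3.1}$$

To form the groups, calculate each subject's residual using the final estimate from the other half. Sort the $n$ residuals, and cut wherever a gap exceeds $22\sqrt{\log n}$. Lastly, obtain $\hat\beta$ by least squares with one intercept per group.

Each step costs $O(m^2+mp)$ operations, and the last fit costs $O(np^2)$. Neither $K_1$, $K_2$, nor $\kappa$ is needed.

The next two lemmas describe one step. They are conditional on the earlier batches, and assume that $\|\beta^{(j)}-\beta^0\|_2\le h$ and $m\ge3$.

**Lemma 1.** *Let $g$ be the density of $e_i+Z_i$, and let $\psi=-g'/g$. Then*
$$E\int(\hat\psi-\psi)^2g\le CN(h)(\log m)^{3/2}/m.$$

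**Lemma 2.** *With probability at least $1-Cn_*(\log m)^{3/2}/m$, we have $\|\beta^{(j+1)}-\beta^0\|_2\le h/2$.*

Lemma 1 is in the spirit of Jiang and Zhang (2009) and Wibisono, Wu and Yang (2024). We give a short direct proof.

## 4. Asymptotic Properties

### 4.1. Upper bounds

We use the following conditions.

**(A1)** For constants $A\ge0$ and $\tau_{\max}$, we have $\tau_{k'}\le\tau_{\max}$, $|\mu_k|\le n^A$, and $\|\beta^0\|_2\le n^{A+1}$.

**(A2)** Distinct means differ by at least $45\sqrt{\log n}$.

Condition (A1) bounds the precisions, as in Fan and Yin (2024), and keeps the number of steps logarithmic. Condition (A2) is stronger than their separation condition. In general, however, a gap of this order is needed to label every subject correctly, even when $\beta^0$ is known (Stokell, Shah and Tibshirani (2021)).

**Theorem 1.** *Assume (A1), (A2), and $n\ge n_*(\log n)^4$. With probability tending to one, the algorithm with $B=n^{A+1}$ returns the true partition of the subjects by their means. Moreover, $\|\hat\beta-\beta^0\|_2=O_p(\sqrt{p/n})$. If $K_2=1$, then $\hat\beta$ equals the oracle estimator with probability tending to one.*

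In particular, $n\ge\kappa(p+K_1)(\log n)^4$ suffices, whatever the value of $K_2$. The factor $\kappa$ disappears when computation is unrestricted.

**Proposition 1.** *Assume (A2), and that $K_1$ is known. If $n\ge C(p+K_1)\log n$, an exhaustive search recovers the partition by means with probability tending to one.*

### 4.2. Lower bounds

In this subsection the mixture may be known to the estimator, and the task is to estimate $\beta^0$. This is necessary for attaining the oracle estimator.

Let $\mathcal P_D$ be the class of estimators whose coordinates are polynomials in $x_1,\dots,x_n$ of degree at most $D$ in each $x_i$ separately. The coefficients may be arbitrary measurable functions of $y_1,\dots,y_n$. This class contains the polynomials of total degree $D$ used in low-degree estimation theory (Schramm and Wein (2022)). Brennan et al. (2021) use a related notion of samplewise degree for testing.

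**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every mixture, every $p\ge8$, and all $n,D\ge1$. Let $\beta^0$ be uniform on the sphere of radius $R=\sqrt{200D}\,r_*$. Then*

$$\inf_{\hat\beta\in\mathcal P_D}E\|\hat\beta-\beta^0\|_2^2\ge R^2\Big(1-\frac{CD^3n}{\kappa p}\Big).$$

The zero estimator has risk $R^2\ge1$, whereas the oracle has squared error $O_p(p/n)$ when $p+K_1\le n/2$ and $K_2=1$. If $\kappa p\ge n^{1+\delta}$, every degree $D=o(n^{\delta/3})$ is asymptotically no better than zero. By (2.2), the prior respects (A1) for large $n$ whenever the mixture does and $D\le n$.

The proof uses the Bayesian Cramér–Rao argument (Gill and Levit (1995)), with each score replaced by its projection onto polynomials, an idea going back to Kagan (1976). A few subjects may have very large projected scores. We remove the span of their covariates, a device also used in the statistical lower bound of Compton and Schramm (2026). The main step is to bound both the number of these subjects and the remaining information by $J(r_*)$, without any shape condition.

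**Remark 1.** Theorem 2 is sharp within its own class, for fixed $D$ and $p\ge\log\kappa$. For any radius $R\ge1$, put $t=x^\top\beta^0/R$, $\zeta_1(y)=E(t\mid y)$, and $J=J(R)$. The estimator $R(nJ)^{-1}\sum_ix_i\zeta_1(y_i)$ belongs to $\mathcal P_1$ and is unbiased. Its risk is at most $R^2(pJ+Et^2\zeta_1^2)/(nJ^2)$. Splitting at $t^2=4\log(1/J)$ gives $Et^2\zeta_1^2\le CJ\{1+\log(1/J)\}$. The risk is therefore at most $CR^2\kappa(p+\log\kappa)/n$.

Our second class allows discontinuous and adaptive computations. A statistical query algorithm (Feldman et al. (2017)) submits functions $\psi(x,y)\in[0,1]$, one at a time. If $\psi$ has mean $q$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{q(1-q)/n}\}$ of $q$.

**Theorem 3.** *Suppose the mixture satisfies (A1), $p\ge(\log n)^2$, and $n(\log n)^5\le\kappa p$. Let $\beta^0$ be uniform on the sphere of radius $R=(2\lceil\log n\rceil)^{1/2}r_*$. For any algorithm making $n^{O(1)}$ queries, there is a valid $\mathrm{VSTAT}(n)$ oracle under which*
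$$P(\|\hat\beta-\beta^0\|_2\le R/2)\to0.$$

Theorems 1–3 locate the threshold at $n\approx\kappa p$ for every mixture satisfying (A1) and (A2) with $K_1=O(p)$. Proposition 1 shows that the obstruction is computational.

## 5. Examples

Write $K=K_1$, let $\ell\ge1$, and let $s_1,\dots,s_K$ be independent random signs. In each scenario below, the precision of a subject is independent of its mean. The mixture is drawn once, before the data.

**Scenario 1.** $\mu_k=\ell k$ and $w_k=1/K$.

**Scenario 2.** $\mu_k=\ell(k+s_k/4)$ and $w_k=1/K$.

**Scenario 3.** $\mu_k=\ell k$ and $w_k\propto2+s_k$.

**Scenario 4.** The $\mu_k$ are independent and uniform on $[0,\ell K]$, and $w_k=1/K$.

Condition (A2) holds in Scenarios 1–3 if $\ell\ge90\sqrt{\log n}$. It holds with probability tending to one in Scenario 4 if $\ell\ge K\log n$. We write $a\asymp_pb$ when both $a/b$ and $b/a$ are bounded in probability.

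**Theorem 4.** *(1) For every mixture, $\kappa\le2\pi/w$, where $w$ is the weight of the largest mean. In particular, $\kappa=O(K)$ for balanced groups.*

*(2) As $K\to\infty$, we have $cK/\log K\le\kappa\le2\pi K$ in Scenario 1, and $\kappa\asymp_pK^{3/4}$ in Scenario 2. In Scenarios 3 and 4, $\kappa\asymp_pK^{1/2}$ and $n_*=O_p(p\sqrt K+K\log K)$.*

The exponents come from two sources of information. At a resolution of $r$ spacings, the ends of the support contribute about $r/K$ to $J$. Irregularities in the interior contribute about $1/r$ in Scenarios 3 and 4. They contribute only $1/r^3$ in Scenario 2, where the means are hyperuniform in the sense of Torquato and Stillinger (2003). The bottleneck is the scale at which the two contributions are equal. Table 1 shows the resulting sample sizes.

**Table 1.** Sample sizes, up to logarithms, when $K_1=p$ and $K_2=1$.

| Setting | Sample size |
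|---|---|
| Condition (1.1) | $p^3$ |
| Threshold in Scenario 1 | $p^2$ |
| Threshold in Scenario 2 | $p^{7/4}$ |
| Threshold in Scenarios 3 and 4 | $p^{3/2}$ |
| Exhaustive search | $p$ |

## 6. Discussion

For Gaussian covariates and separated means, the factor $\max(K_1,K_2)^2K_2^2$ in (1.1) can be replaced by $\kappa$, up to logarithms, for the purpose of recovering the mean groups. When $K_1=O(p)$, no polynomial improvement on $\kappa$ is possible in either class studied here. Mixtures with the same $K_1$, $K_2$, and weights can have thresholds that differ by a factor of nearly $\sqrt{K_1}$.

The results have limitations. They assume a Gaussian design with known covariance, as in the simulations of Fan and Yin (2024), rather than the bounded design of their theory. We do not recover the precision groups. When $K_1\gg p$, we have not shown that the covering number in $n_*$ is necessary in general. Finally, the lower bounds do not cover every polynomial-time method, and we do not claim that ADMM belongs to either class. Lattice reduction is known to evade low-degree bounds in nearly noiseless problems (Zadik et al. (2022)), although (A1) excludes the exponentially small relative noise used there.

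## Supplementary Material

### S1. Proofs of the upper bounds

**Proof of Lemma 1.** Put $\Delta=(\beta^0-\beta^{(j)})/h$, so that $\|\Delta\|_2\le1$. Then $g$ is the density of $U=\epsilon/h+x^\top\Delta+Z$, and $\psi(U)=E(Z\mid U)$. By Jensen's inequality,

$$\exp\{\psi(u)^2/2\}\le E\{\exp(Z^2/2)\mid U=u\}=(2\pi)^{-1/2}/g(u).$$

Hence $\psi^2\le2\log(1/g)$. The same argument gives $(\hat g'/\hat g)^2\le2\log(1/\hat g)$. Treating $\hat g\ge1/m$ and $\hat g<1/m$ separately, we obtain $\hat\psi^2\le2\log m$.

The estimates $\hat g(u)$ and $\hat g'(u)$ are unbiased. Each has variance at most $g(u)/m$, because $\phi^2\le\phi$ and $\phi'^2\le\phi$. The identity

$$g(\hat\psi-\psi)=\hat\psi\,(g-\hat g-1/m)+(g'-\hat g')$$

shows that $gE(\hat\psi-\psi)^2\le C(\log m)/m$ wherever $g\ge1/m$. Where $g<1/m$, the same bound follows from $g(\hat\psi-\psi)^2\le4g\log m+4g\log(1/g)$.

Let $\mathcal H$ be the set of points within $4\sqrt{\log m}$ of some $\mu_k/h$. Its length is at most $CN(h)\sqrt{\log m}$, so the integral over $\mathcal H$ has the stated order. Given the mixture component, $U$ has variance at most three. Thus $P(U\notin\mathcal H)\le m^{-2}$, and the remaining integral is at most
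$$4m^{-2}\log m+2E(Z^2;U\notin\mathcal H)\le C/m.\qquad\square$$

**Proof of Lemma 2.** Let $r^2=h^2(1+\|\Delta\|_2^2)$ and $I=I(g)$. Then $I=h^2I(f_r)\ge J(r)/2$ and $N(h)\le2N(r)$. It follows that $\{p+N(h)\}/I\le4n_*$. We may assume $mI\ge1$, since the claim is otherwise trivial.

By Lemma 1 and Markov's inequality, $\int(\hat\psi-\psi)^2g\le I/400$ outside an event of the permitted probability. Fix such a $\hat\psi$. Then

$$a_1=\int\hat\psi\psi g\in[0.95I,1.05I],\qquad a_2=\int\hat\psi^2g\in[0.9I,1.11I].$$

Given $x^\top\Delta+Z$, the mean of $x$ is $\Delta$ times the mean of $Z$. Therefore $Ex\hat\psi(U)=\Delta\,EZ\hat\psi(U)=a_1\Delta$.

The components of $x$ orthogonal to $\Delta$ are independent of $U$. For the component $z$ along $\Delta$, splitting at $z^2=8\log m$ gives $Ez^2\hat\psi(U)^2\le8a_2\log m+C/m$. Hence

$$E\|x\hat\psi(U)\|_2^2\le C(p+\log m)I,\qquad E\hat\psi(U)^4\le CI\log m.$$

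By Chebyshev's inequality, except with probability $C(p+\log m)/(mI)$,

$$\Big\|\frac1m\sum_ix_i\hat\psi(U_i)-a_1\Delta\Big\|_2\le\frac I{10},\qquad\Big|\frac1m\sum_i\hat\psi(U_i)^2-a_2\Big|\le\frac I{25}.$$

The ratio in (3.1) is then within $(0.2+0.1)/0.86<1/2$ of $\Delta$. $\square$

**Proof of Theorem 1.** Apply Lemma 2 to the $2T=O(\log n)$ steps. Both final estimates have error at most one, except with probability $O\{n_*(\log n)^{7/2}/n\}=o(1)$.

For grouping, it suffices that both errors are at most seven. Given the other half and the subject's component, its residual minus $\theta_{i1}$ is then centered normal with variance at most 50. With probability tending to one, all these differences are at most $11\sqrt{\log n}$ in absolute value. By (A2), the cuts are then exactly those between different groups.

Least squares with the true groups has mean squared error at most $p/(n-K_1-p-1)$, by the formula for the mean of an inverse Wishart matrix. Here $p+K_1=p+N(1)\le n_*=o(n)$. When $K_2=1$, this fit is the oracle estimator. $\square$

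**Proof of Proposition 1.** On each half, search for $\beta$ and $K_1$ centers, at mutual distances of at least 12, such that at least 90% of the residuals lie within distance two of a center. The true parameters qualify with probability tending to one.

On $n'$ observations, membership in such a set is determined by the signs of $2n'K_1$ affine functions of $p+K_1$ parameters. The shatter coefficient is therefore at most $\mathcal S=(4n'K_1+1)^{p+K_1}$. The probability that some empirical frequency differs from its expectation by more than $0.1$ is at most $8\mathcal S\exp(-n'/3200)$ (Devroye, Györfi and Lugosi (1996, Theorem 12.5)). This tends to zero, so we may assume that every solution captures population probability at least $0.8$.

Let $\delta=\|\beta-\beta^0\|_2$. Given the component, a residual has a unimodal density bounded by $0.4/\delta$. Its values at points separated by 12 sum to at most $1/12+0.8/\delta$. Hence $0.8\le4(1/12+0.8/\delta)$, which gives $\delta<7$. The grouping argument above now applies. $\square$

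### S2. Two lemmas on conditional moments

Fix $r>0$ and $L\ge2$. Put $R^2=Lr^2$ and $s^2=R^2-r^2$. Let $y=Rt+\epsilon$, where $t\sim N(0,1)$ is independent of $\epsilon$, and write $E_y$ for expectation given $y$.

Let $H_k$ be the orthonormal Hermite polynomials, and let $\|\cdot\|$ be the norm of $L^2(\phi)$. Following Damian et al. (2024), consider
$$\zeta_k(y)=E_yH_k(t),\qquad\lambda_k=E\zeta_k(y)^2.$$

**Lemma S1.** *For $1\le k\le L$, we have $k\lambda_k\le3LJ(r)$.*

**Proof.** Differentiating $f_R=f*\phi_R$ gives $f_R^{(k)}/f_R=(-R)^{-k}\sqrt{k!}\,\zeta_k$. We also have $f_R^{(k)}=f_r'*\phi_s^{(k-1)}$. With $U\sim f_r$, this reads

$$\frac{f_R^{(k)}}{f_R}(y)=(-s)^{1-k}\sqrt{(k-1)!}\;E\Big\{\frac{f_r'}{f_r}(U)H_{k-1}(Z)\,\Big|\,U+sZ=y\Big\}.$$

Jensen's inequality and the independence of $U$ and $Z$ yield

$$k\lambda_k\le(R/s)^{2(k-1)}R^2I(f_r)=(1-1/L)^{1-k}LJ(r)\le3LJ(r).\qquad\square$$

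Call $y$ *good* if $E_yq(t)^2\ge\|q\|^2/4$ for every polynomial $q$ of degree at most $D$. Otherwise, call it *bad*.

**Lemma S2.** *If $L=200D$, then $P(y\text{ is bad})\le CD^3J(r)$.*

**Proof.** We first treat a smoothed version of $t$. Let $\tilde t=(st+rZ)/R$ and $Z'=(rt-sZ)/R$. These are independent standard normal variables, and $y=(\epsilon+rZ')+s\tilde t$. Given $y$, the density of $\tilde t$ is therefore $u_y^2\phi$, where

$$u_y(z)=\{f_r(y-sz)/f_R(y)\}^{1/2}.$$

Put $\rho=D/(D+1)$ and $\gamma^2=2D+1$. Mehler's formula gives $\sum_k\rho^kH_k^2\phi=(D+1)\phi_\gamma$. Since $\rho^{-D}\le3$, every $q$ of degree at most $D$ with $\|q\|=1$ satisfies

$$q^2\phi\le3(D+1)\phi_\gamma. \tag{S.1}$$

Define $\eta_y^2=3(D+1)\gamma^2\int u_y'^2\phi_\gamma$. Integrating against $f_R(y)\,dy$ gives

$$E\eta_y^2=\tfrac34(D+1)\gamma^2s^2I(f_r)\le CD^3J(r).$$

By Markov's inequality, it suffices to show that $y$ is good when $\eta_y\le1/10$.

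Let $\bar u=\int u_y\phi_\gamma$. The Gaussian Poincaré inequality states that $\int(u_y-\bar u)^2\phi_\gamma\le\gamma^2\int u_y'^2\phi_\gamma$. Together with (S.1), it gives $\|q(u_y-\bar u)\|\le\eta_y$. Taking $q=1$ and using $\|u_y\|=1$ shows that $|\bar u-1|\le\eta_y$. Thus, whenever $\|q\|=1$,

$$0.8\le\{E_yq(\tilde t)^2\}^{1/2}\le1.2. \tag{S.2}$$

We now remove the smoothing. Let $\Lambda<\infty$ be the maximum of $\{E_yq(t)^2\}^{1/2}$ over these $q$. For fixed $Z$, the difference $q(\tilde t)-q(t)$ is a polynomial in $t$ of degree at most $D$. Since $Z$ is independent of $(t,y)$,

$$E_y\{q(\tilde t)-q(t)\}^2\le\Lambda^2E\{q(\tilde t)-q(t)\}^2\le2\Lambda^2\{1-(s/R)^D\}\le\frac{2D\Lambda^2}{L}=\frac{\Lambda^2}{100}.$$

The second inequality uses $EH_j(t)H_k(\tilde t)=(s/R)^k1\{j=k\}$. By (S.2), $\Lambda\le1.2+\Lambda/10$, so $\Lambda\le4/3$. Hence $\{E_yq(t)^2\}^{1/2}\ge0.8-\Lambda/10>1/2$. $\square$

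### S3. Proof of Theorem 2

Take $r=r_*$ and $L=200D$, and write $J=J(r_*)$. Put $v=\beta^0/R$ and $t_i=v^\top x_i$. Given $v$ and the responses, the $x_i$ are independent. The variable $t_i$ has the law of $t$ given $y=y_i$. The part of $x_i$ orthogonal to $v$ is standard normal and independent of $t_i$.

*Step 1: projected scores.* For good $y$, let $\sigma_y$ be the polynomial of degree at most $D$ that satisfies

$$E_y\{q(t)\sigma_y(t)\}=E_y\{tq(t)-q'(t)\}\quad\text{whenever }\deg q\le D.$$

Put $\iota(y)=E_y\sigma_y(t)^2$. Because $tH_k-H_k'=\sqrt{k+1}\,H_{k+1}$, the right side above is at most $\|q\|\{\sum_{k=1}^{D+1}k\zeta_k(y)^2\}^{1/2}$. Taking $q=\sigma_y$ and using goodness gives $\iota(y)\le4\sum_{k=1}^{D+1}k\zeta_k(y)^2$.

Let $\mathcal B$ be the set of subjects with bad responses, and put $\mathcal I=\sum_{i\notin\mathcal B}\iota(y_i)$. Since $t^2=1+\sqrt2H_2(t)$, we have $E(t^2;y\text{ bad})\le2P(y\text{ bad})+\lambda_2$. Lemmas S1 and S2 now give

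$$E\mathcal I+E|\mathcal B|+E\|t_{\mathcal B}\|_2^2\le CD^3nJ. \tag{S.3}$$

*Step 2: differentiation in $v$.* Fix a good $y$, a polynomial $Q(x)$ of degree at most $D$, and a unit vector $d\perp v$. Put $z=d^\top x$. Rotating $v$ toward $d$ rotates the conditional law of $x$, with velocity $td-zv$. Hence, with all expectations conditional on $(v,y)$, the derivative of $EQ$ with respect to $v$ in direction $d$ is

$$E(t\,d^\top\nabla Q-z\,v^\top\nabla Q)=E\{z(tQ-v^\top\nabla Q)\}=E\{Q\,z\,\sigma_y(t)\}.$$

The first equality is Gaussian integration by parts in $z$. The second applies the definition of $\sigma_y$ with the part of $x$ orthogonal to $v$ held fixed.

Now let $Q$ be a polynomial of degree at most $D$ in each $x_i$, $i\notin\mathcal B$. By the product rule and linearity, the corresponding derivative is $E(QS_d)$, where

$$S_d=\sum_{i\notin\mathcal B}(d^\top x_i)\sigma_{y_i}(t_i),\qquad E(S_d^2\mid v,y_1,\dots,y_n)=\mathcal I. \tag{S.4}$$

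*Step 3: removing the bad subjects.* Work on the event $|\mathcal B|\le p/2$. Let $\Pi$ be the projection onto the span of $\{x_i:i\in\mathcal B\}$. Let $V$ be the orthogonal complement of this span, of dimension $p'=p-|\mathcal B|$.

Given all responses and $x_{\mathcal B}$, the density of $v$ is proportional to $\prod_{i\in\mathcal B}f(y_i-Rv^\top x_i)$. This depends only on $\Pi v$. Let $\mathcal F$ be generated by the responses, $x_{\mathcal B}$, and $\Pi v$. Given $\mathcal F$, the vector $\omega=v-\Pi v$ is thus uniform on the sphere in $V$ with squared radius $a^2=1-\|\Pi v\|_2^2$.

The Gram matrix of the bad covariates is $t_{\mathcal B}t_{\mathcal B}^\top+W$. Given $v$ and all $(t_i,y_i)$, the matrix $W$ is standard Wishart with $p-1$ degrees of freedom. Therefore

$$\|\Pi v\|_2^2=t_{\mathcal B}^\top(t_{\mathcal B}t_{\mathcal B}^\top+W)^{-1}t_{\mathcal B}\le t_{\mathcal B}^\top W^{-1}t_{\mathcal B}.$$

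The right side has conditional mean $\|t_{\mathcal B}\|_2^2/(p'-2)\le4\|t_{\mathcal B}\|_2^2/p$.

*Step 4: integration by parts on the sphere.* Condition on $\mathcal F$. Let $\hat\omega$ be the projection of $\hat\beta/R$ onto $V$. It has degree at most $D$ in each remaining $x_i$, so $M(\omega)=E(\hat\omega\mid\omega)$ is smooth.

Let $d_1,\dots,d_{p'-1}$ be an orthonormal basis of the tangent space at $\omega$. Each $d_j$ is orthogonal to $v$. By (S.4), the tangential divergence of $M$ satisfies

$$\operatorname{div}M=\sum_jE\{(d_j^\top\hat\omega)S_{d_j}\mid\omega\}\le\{(p'-1)\,\mathcal I\,E(\|\hat\omega\|_2^2\mid\omega)\}^{1/2}.$$

The divergence theorem on the sphere gives $E\operatorname{div}M=(p'-1)a^{-2}E\hat\omega^\top\omega$. Since $a\le1$, we obtain
$$E\hat\omega^\top\omega\le\{\mathcal I\,E\|\hat\omega\|_2^2/(p'-1)\}^{1/2}.$$
Expanding the square and minimizing over $E\|\hat\omega\|_2^2$ yields

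$$E(\|\hat\omega-\omega\|_2^2\mid\mathcal F)\ge1-\|\Pi v\|_2^2-\frac{\mathcal I}{p'-1}.$$

Finally, $\|\hat\beta-\beta^0\|_2\ge R\|\hat\omega-\omega\|_2$. Averaging over $\mathcal F$ gives

$$R^{-2}E\|\hat\beta-\beta^0\|_2^2\ge1-P(|\mathcal B|>p/2)-\frac4p\big(E\|t_{\mathcal B}\|_2^2+E\mathcal I\big).$$

The theorem follows from Markov's inequality, (S.3), and $J\le4/\kappa$. $\square$

### S4. Proof of Theorem 3

We use the hidden-direction expansion of Diakonikolas, Kane and Stewart (2017). Take $r=r_*$ and $L=2\lceil\log n\rceil$. Under the reference law $P_0$, let $x\sim N(0,I_p)$ and $y\sim f_R$ be independent. The likelihood ratio for $\beta^0=Rv$ is

$$\mathcal L_v=\frac{f(y-Rv^\top x)}{f_R(y)}=\sum_{k\ge0}\zeta_k(y)H_k(v^\top x).$$

For a single normal component with precision $\tau$, its second moment would be $1+R^2\tau$. Joint convexity of the $\chi^2$ divergence thus gives $\sum_k\lambda_k\le1+R^2\tau_{\max}=n^{O(1)}$.

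Terms of different degrees are orthogonal in $L^2(P_0)$. The terms of degree $k$ for $v$ and $v'$ have inner product $\lambda_k\rho^k$, where $\rho=v^\top v'$. Write $\mathcal L_v=1+\mathcal L_v^{\rm lo}+\mathcal L_v^{\rm hi}$, where the low part contains degrees $1,\dots,L$. By Lemma S1,

$$\Gamma=\sum_{k=1}^Lk\lambda_k\le\frac{12L^2}{\kappa}\le\frac{Cp}{n(\log n)^3}.$$

Fix a query $\psi$. Replacing it by $1-\psi$ if necessary, assume that $q_0=E_0\psi\le1/2$. Note that $E_0\psi^2\le q_0$.

For the low part, $1-\rho^k\le k(1-\rho)$ implies
$$E_0(\mathcal L_v^{\rm lo}-\mathcal L_{v'}^{\rm lo})^2\le\Gamma\|v-v'\|_2^2.$$
Thus $v\mapsto E_0\psi\mathcal L_v^{\rm lo}$ is Lipschitz with constant $\sqrt{q_0\Gamma}$. For independent uniform $v$ and $v'$, we have $E\rho^k\le1/p$ for all $k\ge1$. The mean of this function is therefore at most $\sqrt{q_0\Gamma/p}$ in absolute value.

By Lévy's inequality, a 1-Lipschitz function on the sphere deviates from its mean by more than $u$ with probability at most $2\exp(-cpu^2)$. Take $u=p^{-1/2}\log n$. For large $n$, this gives $|E_0\psi\mathcal L_v^{\rm lo}|\le\sqrt{q_0/n}/8$, except with probability $2\exp\{-c(\log n)^2\}$.

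For the high part, multiply $\mathcal L_v^{\rm hi}$ by the sign of $E_0\psi\mathcal L_v^{\rm hi}$, average over $v$, and apply the Cauchy–Schwarz inequality. This gives

$$\big(E_v|E_0\psi\mathcal L_v^{\rm hi}|\big)^2\le\sum_{k>L}\lambda_kE|\rho|^k\le n^{O(1)}(L/p)^{L/2}.$$

Because $p\ge(\log n)^2$, the right side decays faster than every power of $n$.

Consequently, outside a set of $v$ with superpolynomially small probability, the true mean $q$ of the query satisfies
$$|q-q_0|\le\tfrac14\max\{1/n,\sqrt{q_0/n}\}.$$
If $q_0\le1/n$, this shows that $q_0$ is a valid answer. Otherwise $3q_0/4\le q\le5/8$, so $q(1-q)\ge q_0/16$, and $q_0$ is again valid.

Let the oracle return the mean under $P_0$ whenever it is valid, and the true mean otherwise. Fix the algorithm's random bits, and take a union bound over the queries it makes when all answers come from $P_0$. With probability tending to one, its output equals a vector that does not depend on $v$. Such a vector is within $R/2$ of $Rv$ only if its squared cosine with $v$ is at least $3/4$. This has probability at most $4/(3p)\to0$. $\square$

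### S5. Proof of Theorem 4

*Part (1).* Let $r\ge1$, let $b$ be at least the largest mean, and take $\psi(u)=1\{u>b\}$ in (2.1). Given the component, $\epsilon+rZ$ is normal with mean $\mu\le b$ and standard deviation $\varsigma\in[r,\sqrt2r]$. With $z=(b-\mu)/\varsigma\ge0$, the conditional mean of $Z\psi$ is
$$(r/\varsigma)\phi(z)\ge\pi^{-1/2}P(Z>z).$$
Averaging over components gives

$$J(r)\ge\pi^{-1}P(\epsilon+rZ>b). \tag{S.5}$$

When $b$ is the largest mean, this probability is at least $w/2$.

*Part (2): preliminaries.* Divide by $\ell$ and translate so that the means lie in $[0,K]$; in Scenarios 1–3, subtract $1/2$. The relevant scales are now $r\ge1/\ell$, and every component has standard deviation at most $1/\ell\le1$.

Let $G$ be the distribution of the means. Every interval of length $u\ge C_0\log K$ has $G$-mass at most $Cu/K$, and at least $cu/K$ if it lies in $[0,K]$. This is deterministic in Scenarios 1–3. In Scenario 4, it holds with probability tending to one by Chernoff's inequality. We work on this event. Then (S.5), with $b=K$, gives

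$$J(r)\ge c\min(1,r/K)\qquad(r\ge C_0\log K). \tag{S.6}$$

Up to a factor of modulus one, the characteristic function of $G$ is

$$\hat G(\omega)=F(\omega)+K^{-1}a(\omega)S(\omega),\qquad S=\sum_k\xi_k,$$

where the $\xi_k$ are independent and centered, and $E|S|^2\le K$. The terms are as follows.

- In Scenario 1, $a=0$.
- In Scenario 2, $\xi_k=s_ke^{\mathrm i\omega k}$ and $|a|=|\sin(\omega/4)|$.
- In Scenario 3, $\xi_k=s_ke^{\mathrm i\omega k}$ and $1/3\le a\le1$.
- In Scenario 4, $\xi_k=e^{\mathrm i\omega\mu_k}-Ee^{\mathrm i\omega\mu_k}$ and $a=1$.

In every case, $|F(\omega)|\le C/(K|\omega|)$ for $|\omega|\le\pi$. In Scenario 4, this holds for all $\omega$. Put $\nu=1$ in Scenario 2, and $\nu=0$ in Scenarios 3 and 4. Let $r_0=K^{1/(2+2\nu)}$, so that $r_0^{-1-2\nu}=r_0/K$.

*Lower bound on $\kappa$.* Let $C_0\log K\le r\le K$ and $g=G*\phi_r$. Because the precision is independent of the mean, $f_r$ is a convolution of $g$. Hence $J(r)\le r^2I(g)$.

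On $[0,K]$, we have $g\ge c/K$. With $\theta\sim G$, the complement contributes at most $E(Z^2;\theta+rZ\notin[0,K])\le Cr/K$ to $r^2I(g)$. Plancherel's identity therefore gives

$$J(r)\le\frac{Cr}K+CKr^2\int\omega^2e^{-r^2\omega^2}|\hat G(\omega)|^2d\omega.$$

The range $|\omega|>\pi$ contributes $O(1/K)$, and $F$ contributes $O(r/K)$. The random sum contributes $O_p(r^{-1-2\nu})$, and is absent in Scenario 1. Taking $r=C_0\log K$ in Scenario 1 gives $\kappa\ge cK/\log K$. Taking $r=r_0$ in the other scenarios gives $1/\kappa=O_p(r_0/K)$.

*Upper bound on $\kappa$ in Scenarios 2–4.* Consider powers of two $\Omega\ge1/r_0$, with $\Omega\le1$ in Scenarios 2 and 3. We claim that, with probability tending to one, all of them satisfy

$$\int_\Omega^{2\Omega}|S|^2\ge K\Omega/8. \tag{S.7}$$

For large $K$, we have $|\xi_k|\ge1/2$ on this range. The diagonal terms thus contribute at least $K\Omega/4$. The cross terms $B_{jk}=\operatorname{Re}\int_\Omega^{2\Omega}\xi_j\bar\xi_k$ are centered, and are uncorrelated over unordered pairs.

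Let $\chi(u)=\int_\Omega^{2\Omega}e^{\mathrm i\omega u}d\omega$. In Scenarios 2 and 3, $|B_{jk}|\le|\chi(j-k)|$, and Parseval's identity gives $\sum_{u\in\mathbb Z}|\chi(u)|^2=2\pi\Omega$. In Scenario 4, $B_{jk}$ is the doubly centered version of $\operatorname{Re}\chi(\mu_j-\mu_k)$, so $EB_{jk}^2\le K^{-1}\int|\chi|^2=2\pi\Omega/K$.

In all three cases, the sum of the cross terms has variance at most $CK\Omega$. By Chebyshev's inequality, (S.7) fails with probability at most $C/(K\Omega)$. These probabilities sum to $O(r_0/K)=o(1)$, which proves the claim.

Now let $1/\ell\le r\le c_1r_0$, with $r\ge2$ in Scenarios 2 and 3. Choose $\Omega\in[1/r,2/r)$. On $[\Omega,2\Omega]$, the random part of $\hat G$ has squared norm at least $c/(Kr^{1+2\nu})$, by (S.7). The squared norm of $F$ is at most $Cr/K^2$. For small $c_1$, the first dominates, and
$$\int_\Omega^{2\Omega}|\hat G|^2\ge\frac{c}{Kr^{1+2\nu}}.$$

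On this band, the characteristic function of $f_r$ has modulus at least $e^{-16}|\hat G|$. The bound on interval masses gives $\sup f_r\le C\max(r,\log K)/(Kr)$. By Plancherel's identity,

$$J(r)\ge\frac{r^2\int f_r'^2}{\sup f_r}\ge\frac c{r^{2\nu}\max(r,\log K)}\ge\frac{cr_0}K. \tag{S.8}$$

For $r\ge c_1r_0$, the bound $J(r)\ge cr_0/K$ follows from (S.6).

It remains to treat $r<2$ in Scenarios 2 and 3. If $r\ge1/40$, monotonicity of the Fisher information gives $J(r)\ge J(2)/6400\ge c/\log K$. If $r<1/40$, let $\psi(u)$ in (2.1) be the sign of $u$ minus its nearest mean. The means are at least $1/2$ apart, so the nearest mean is incorrect with probability at most $32r^2\le1/50$. Thus $EZ\psi\ge\pi^{-1/2}-2/\sqrt{50}>1/4$, and $J(r)\ge1/16$.

We conclude that $\kappa\le CK/r_0$ with probability tending to one. Here $K/r_0$ equals $K^{3/4}$ in Scenario 2, and $K^{1/2}$ in Scenarios 3 and 4.

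Finally, $N(r)\le\min(K,1+K/r)$. When $\nu=0$, (S.6), (S.8), and the bounds for $r<2$ give $N(r)/J(r)\le CK\log K$ at every scale. This proves the bound on $n_*$. $\square$
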